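# Invariant Causal Prediction from Four Observations per Environment

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the search for the causal parents of a target when every environment has its own linear mechanism and only the noise distribution is shared. The existing method for this model needs Gaussian noise and more observations per environment than regressors. We show that **four observations per environment suffice, whatever the number of parents, and that three do not**. Our procedure controls false discoveries in finite samples for every noise distribution, every covariate distribution and all coefficients. Under a density condition and a tail condition, it recovers the parents as the number of environments grows whenever they could be recovered from infinitely large environments. We also determine the price of small environments. With $D$ Gaussian covariates and $n\ge4$ observations per environment, the required number of environments is $\kappa^{\Theta(1+(D-n)_+)}$, where $\kappa\ge \mathrm{poly}(D)$ bounds the conditioning and the inverse heterogeneity.

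## 1 Introduction

Invariant causal prediction (Peters et al., 2016) tests which sets of covariates explain a target in the same way in all environments, and reports their intersection. Mey and Castro (2024) let the regression coefficients change freely, so that only the noise distribution is invariant. Their method, L-ICP, fits a regression in each environment and compares the residual sums of squares.

Such local models are most credible when environments are small, as with short time windows of a drifting machine. This is also where L-ICP runs into trouble. Its calibration needs Gaussian noise, a restriction whose removal Mey and Castro leave open. Its power need not tend to one as environments are added (their Theorem 3). And when the coefficients are at least as numerous as the observations, every residual is zero.

The last obstacle looks fundamental, since each new environment then brings as many free parameters as responses. We show that it is not.

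1. With four observations per environment, the invariance hypothesis has a distribution-free, finite-sample valid and consistent test in every dimension (Theorems 1 and 3).
2. With three, there are identifiable models in which no valid procedure finds even one parent with probability above its level (Theorem 2).
3. For polynomially conditioned Gaussian models, polynomially many environments suffice exactly when $n\ge D-O(1)$ (Theorem 4).

Section 2 reviews earlier work and Section 3 fixes the model. Section 4 treats identifiability, Section 5 gives the procedure and its guarantees, and Section 6 discusses limitations. All proofs are in Appendix A.

## 2 Related work

Besides Mey and Castro (2024), the closest causal result is that of Guo et al. (2023). They identify graphs from many small environments, assuming that the different mechanisms vary independently of each other. Here the target's coefficients may depend arbitrarily on the covariate distribution. At the opposite extreme, Montagna and Locatello (2026) need only two auxiliary environments, but use their full distributions and assume invariant mechanisms.

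Statistically, the local model is a panel with correlated random coefficients. Arellano and Bonhomme (2012) study such panels with more periods than coefficients. Graham and Powell (2012) and Botosaru and Powell (2026) reach the case of equality through nearly singular designs. The idea of isolating errors at coinciding covariates comes from this literature; see also Evdokimov (2010). These works identify features of a model that is assumed to hold. We test the model, uniformly over unbounded coefficients, with arbitrarily fewer observations than coefficients.

Several tools are borrowed. Doubling the group size to expose a square is used by Vandermeulen and Scott (2019) for mixtures. Recovering phases from triple products is the bispectrum method, and checking linearity on triples goes back to Blum et al. (1993). Testing by the distance to the null class follows Hoeffding and Wolfowitz (1958). Our lower bound matches spectral moments, as Kong and Valiant (2018) do for estimating the noise variance of a single regression.

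## 3 Setting

An *environment* is a law $P$ of $(X,Y)\in\mathbb R^D\times\mathbb R$. For $S\subseteq[D]$ and a distribution $F$, let $\mathcal L_S(F)$ be the set of $P$ under which
$$Y=a+\beta\cdot X_S+\varepsilon,\qquad \varepsilon\sim F,\qquad \varepsilon\perp\!\!\!\perp X_S,$$
for some $a\in\mathbb R$ and $\beta\in\mathbb R^{|S|}$.

**Assumption 1.** The environments $P^1,\dots,P^E$ lie in $\mathcal L_{S^*}(F^*)$ for some $F^*$. Given the environments, all observations are independent, and $n$ are drawn from each $P^e$.

The set $S^*$ holds the causal parents, and the other covariates may be descendants of $Y$. Unlike Mey and Castro, we write the intercept explicitly and take the observations within an environment to be i.i.d. Some such sampling assumption is needed. If fixed designs were allowed, any data with $n\le|S|+1$ affinely independent rows per environment would fit the model with zero noise.

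Assumption 1 is all we use to control false positives. For power we add the following.

**Assumption 2.** The environments are i.i.d. from a distribution $\Pi$. For each nonempty $S$, the vector $X_S$ has a density $p$ under $\Pi$-almost every $P$, and $\mathbf E_\Pi\int p^3<\infty$.

The density condition holds, for example, in any acyclic additive noise model whose covariate noises have uniformly bounded densities.

### 3.1 Additional Notation

We write $\mathbf P,\mathbf E,\mathbf V$ for probability, expectation and variance, and $P_S$ for the law of $(X_S,Y)$. The *$n$-sample law* of $\Pi$ is $Q^n_{\Pi,S}=\int P_S^{\otimes n}\,d\Pi(P)$. The residual variance is $\sigma_S^2(P)=\min_{a,\beta}\mathbf E_P(Y-a-\beta\cdot X_S)^2$.

We say that $\Pi$ *has second moments* if almost every $P$ does. It *has light tails* if almost every $P$ satisfies $\mathbf E_P\exp(c|Y|)<\infty$ for some $c=c(P)>0$.

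## 4 On the identifiability of causal parents

### 4.1 Control of false positives

For a distribution $\Pi$ over environments, consider
$$H_{0,S}:\quad \Pi(\mathcal L_S(F))=1\ \text{ for some }F.$$
Given tests $\phi_S$, let
$$\tilde S=\bigcap_{S:\,\phi_S=0}S,\tag{1}$$
with $\tilde S=\emptyset$ if every set is rejected. Call a procedure *valid at level $\alpha$* if $\mathbf P(\tilde S\subseteq S^*)\ge1-\alpha$ for all environments and all $S^*$ satisfying Assumption 1. As in Peters et al. (2016), (1) is valid if $\phi_{S^*}$ has level $\alpha$.

### 4.2 Control of false negatives

A valid test must guard against null models with arbitrarily steep slopes. We therefore need to separate an alternative from all *limits* of null models.

**Theorem 1.** *Let $\Pi$ satisfy Assumption 2. Suppose that $Q^4_{\Pi,S}$ is a weak limit of laws $Q^4_{\Pi_k,S}$, where each $\Pi_k$ satisfies $H_{0,S}$ and is otherwise arbitrary. Then there are a characteristic function $\varphi$ and $t_0>0$ such that, for $\Pi$-almost every $P$ and some $a,\beta$ depending on $P$,*
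$$\mathbf E_P\big[e^{it(Y-a-\beta\cdot X_S)}\mid X_S\big]=\varphi(t)\qquad\text{for }|t|<t_0.\tag{2}$$
*In particular, if $\Pi$ has second moments then $\sigma_S^2$ is almost surely constant. If $\Pi$ has light tails then $H_{0,S}$ holds.*

***Sketch Proof.*** *Slopes can diverge only if the covariates collapse onto a hyperplane. This would produce more near-coincidences among the observations than Assumption 2 permits, so the limit is itself a null model. We compare it with $\Pi$ on three configurations of covariates. Two coinciding pairs force the modulus of the conditional characteristic function to be the same in all environments. A coinciding triple fixes its phase up to a shift. Collinear triples force the shift to be affine.*

The number four cannot be lowered.

**Theorem 2.** *For every $D\ge1$ there is a $\Pi$ that satisfies Assumptions 1 and 2 with $S^*=[D]$ and Gaussian $F^*$, has second moments and light tails, and has non-constant $\sigma^2_S$ for every $S\ne[D]$, such that the following holds. If $n\le3$, every procedure valid at level $\alpha$ has $\mathbf P(\tilde S\neq\emptyset)\le\alpha$ for every $E$.*

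## 5 Proposed Approach and Finite Sample Results

Let $n\ge4$, fix $S$ and put $d=|S|$. We reduce each environment to two summaries. The first, $U$, consists of its first four observations of $(X_S,Y)$.

The second, $V$, exploits further observations and is needed only for Theorem 4. Append 17 artificial independent standard normal coordinates to each observation of $X_S$; this serves only to make certain moments finite. Call the resulting vectors $\bar X_i$, and set
$$d'=d+17,\qquad m=\min(n-3,d+1),\qquad r=d'-m=16+(d+4-n)_+.$$
Let $w_0=(1,-1,0,\dots,0)/\sqrt2$. Let $w_1,\dots,w_m$ be orthonormal vectors supported on coordinates $3,\dots,m+3$, each with entries summing to zero. Form the contrasts $(x_j,y_j)=\sum_iw_{ji}(\bar X_i,Y_i)$ and the matrix $B=(x_1,\dots,x_m)$.

If $B$ has rank less than $m$, put $V=0$. Otherwise choose, measurably in $B$, a $d'\times r$ matrix $O$ with orthonormal columns orthogonal to those of $B$, and define $V=(z,c,u)$ by
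$$x_0=Oz+Bc,\qquad u=y_0-\sum_{j=1}^mc_jy_j.$$
Thus $u$ is the error of predicting $y_0$ by linear interpolation, and $z$ is the part of $x_0$ that the interpolation misses.

For two laws of $(U,V)$, let $\rho$ be the largest difference in the probability that $U$ lies in a lower orthant, or that $V$ lies in a closed ball or half-space. Write $Q_\Pi$ for the law of $(U,V)$ under $\Pi$, and $\hat Q$ for the empirical law over the $E$ environments.

These classes of sets have VC dimension $O(d+1)$. Hence there is an absolute constant $C_0$ such that, for independent summaries,
$$\mathbf P\big(\rho(\hat Q,\mathbf E\hat Q)>\tau_S(\alpha)\big)\le\alpha,\qquad \tau_S(\alpha)=C_0\sqrt{\frac{d+1+\log(1/\alpha)}{E}}.\tag{3}$$
This is the standard bound from symmetrization, chaining and bounded differences (Devroye and Lugosi, 2001, Chapters 2–4). Its proof does not need identical distributions.

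> **Algorithm 1.** *Input:* the data and a level $\alpha$.
>
> 1. For each $S\subseteq[D]$, let $T_S=\inf\{\rho(\hat Q,Q_{\Pi'}):\Pi'\text{ satisfies }H_{0,S}\}$.
> 2. Set $\phi_S=1$ if $T_S>\tau_S(\alpha)$, and $\phi_S=0$ otherwise.
> 3. Return the set $\tilde S$ in (1).

**Theorem 3.** *Let $n\ge4$ and let $D$ be arbitrary.*

*(a) Algorithm 1 is valid at level $\alpha$ for every $E$.*

*(b) Let Assumptions 1 and 2 hold. Suppose either that $\Pi$ has second moments and $\sigma_S^2$ is non-constant for every $S\not\supseteq S^*$, or that $\Pi$ has light tails and $H_{0,S}$ fails for every $S\not\supseteq S^*$. Then there is $c>0$ such that, for all large $E$ and all $\alpha\ge e^{-cE}$,*
$$\mathbf P(\tilde S=S^*)\ge1-\alpha-e^{-cE}.$$

If $H_{0,S}$ holds for some $S\not\supseteq S^*$, no valid procedure returns $S^*$ with probability above $\alpha$, however large $n$ is. So under Assumption 2 and light tails, the parents are recoverable with four observations per environment if and only if they are recoverable with any number. Mey and Castro (2024, Theorem 1) give conditions under which invariance generically fails for $S\not\supseteq S^*$.

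### 5.1 Finite Sample Results

Let $\mathcal G(D,\kappa)$ consist of the pairs $(\Pi,S^*)$ such that:

- $\Pi$ satisfies $H_{0,S^*}$;
- almost every environment is Gaussian, with covariance eigenvalues in $[1/\kappa,\kappa]$;
- $\mathbf V_\Pi[\sigma_S^2]\ge1/\kappa$ for every $S\not\supseteq S^*$.

Let $E^*(n,D,\kappa)$ be the least $E$ for which some procedure, valid at level $0.1$, returns $S^*$ with probability at least $0.8$ throughout $\mathcal G(D,\kappa)$.

**Theorem 4.** *There is an absolute constant $C$ such that, for all $n\ge4$, $D\ge1$ and $\kappa\ge(2D)^C$,*
$$\kappa^{(1+(D-n)_+)/36}\ \le\ E^*(n,D,\kappa)\ \le\ \kappa^{C(1+(D-n)_+)}.$$
*Algorithm 1 attains the upper bound without knowing $\kappa$. The lower bound holds even if validity is required only for Gaussian environments.*

Each observation short of $D$ thus costs a polynomial factor in the number of environments. Distribution-free validity costs at most a constant factor in the exponent.

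### 5.2 A Test in Closed Form

Algorithm 1 involves an infinite-dimensional infimum. The next test takes time linear in $E$ and has the same validity, but targets fewer alternatives.

Fix $t>0$ and $\delta\in(0,1/2]$. Put $h=\delta^4$, $\gamma=2\delta+2^{d/2}t^2\delta^2$ and $K_h(x)=h^{-d}e^{-|x|^2/2h^2}$. If $(x,y)$ is the difference of observations $i$ and $j$ of $(X_S,Y)$ in an environment, let
$$a_{ij}=K_h(x),\qquad b_{ij}=K_h(x)\cos(ty),\qquad s_{ij}=(2+\gamma)K_h(x)-2K_\delta(x)e^{-\delta^2y^2/2}.$$
The mean of $s_{ij}$ bounds the bias caused by the unknown slope. Reject $S$ if
$$\min_{0\le\lambda\le1}\frac1E\sum_{e=1}^E\Big[(b^e_{12}-\lambda a^e_{12})(b^e_{34}-\lambda a^e_{34})-s^e_{12}s^e_{34}\Big]>\frac{2(2+\gamma)^2}{h^{2d}}\sqrt{\frac{2\log(1/\alpha)}E}.\tag{4}$$

**Proposition 1.** *Under Assumption 1, the test (4) rejects $S^*$ with probability at most $\alpha$. Under Assumption 2, let $E\to\infty$ and $\delta\to0$ with $E\delta^{16d}\to\infty$. Then (4) rejects $S$ with probability tending to one if*
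$$\int p(x)^2\,\big|\mathbf E_P[e^{itY}\mid X_S=x]\big|^2dx\Big/\int p(x)^2dx$$
*is not $\Pi$-almost surely constant.*

For Gaussian environments this ratio is $\exp(-t^2\sigma_S^2)$. So (4) already recovers $S^*$ throughout $\mathcal G(D,\kappa)$ with $n=4$, with limiting probability at least $1-\alpha$.

## 6 Discussion

**The role of locality.** Causal parents can be found even though no local model can be estimated. The information comes from rare, nearly degenerate configurations of covariates. By Theorem 4, no method avoids the resulting exponential cost in $D-n$.

**Scalability.** We have not shown that Algorithm 1 can be computed efficiently, and both procedures loop over all subsets. The constants are not tuned for practice, and the two exponents in Theorem 4 differ by a constant factor.

**Limitations.** The power guarantees concern continuous covariates, although validity does not. Independence within environments is used throughout, so serially dependent windows need a further argument. Theorem 2 relies on the local intercepts.

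## Appendix A: Proofs

### A.1 Proof of Theorem 1

Write $X$ for $X_S\in\mathbb R^d$ and identify $P$ with $P_S$. If $d=0$, take $p=1$ on a one-point space and omit Step 4. Let $k_h$ be the $\mathcal N(0,h^2I)$ density, and put
$$u_t^h(x)=\mathbf E_P[k_h(x-X)e^{itY}].$$

**Step 1: the limit is a null model.** The mean measures of the $\Pi_k$ converge, so the $\Pi_k$ are tight. Along a subsequence $\Pi_k\to\Pi'$, and $\Pi'$ has the same four-sample law as $\Pi$. Therefore
$$\mathbf E_{\Pi'}\int(u_0^h)^3=\mathbf E_\Pi\int(k_h*p)^3\le\mathbf E_\Pi\int p^3.$$
Let $h\to0$. By Fatou's lemma and weak compactness in $L^3$, the vector $X$ has a density $p$ under $\Pi'$-almost every $P$, and $\mathbf E_{\Pi'}\int p^3<\infty$.

By Skorokhod's theorem, realize $P_k\sim\Pi_k$ and $P\sim\Pi'$ with $P_k\to P$ almost surely. Let $F_k$ be the noise law of $\Pi_k$. On any one typical realization, the laws of $Y$ under $P_k$ are tight and have $F_k$ as a convolution factor. So the $F_k$ are tight once shifted to have median zero, a shift that the intercepts absorb. Pass to a subsequence with $F_k\to F$.

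Now, on almost every realization, $a_k+\beta_k\cdot X=Y-\varepsilon$ is tight under $P_k$. If $(a_k,\beta_k)$ were unbounded, normalizing and taking a limit would give a unit vector $(a,\beta)$ with $P(a+\beta\cdot X=0)=1$. This is impossible because $X$ has a density. Hence $(a_k,\beta_k)$ has a limit point $(a,\beta)$. Independence is preserved under weak limits, so $P\in\mathcal L_S(F)$.

Let $\varphi$ be the characteristic function of $F$, and choose $t_0>0$ with $\varphi\ne0$ on $(-t_0,t_0)$.

**Step 2: what four observations determine.** Put $u_t(x)=p(x)\mathbf E_P[e^{itY}\mid X=x]$. We claim that each of the following has the same mean under $\Pi$ and $\Pi'$, for any box $I$ and any $\lambda\neq0$:
$$\Big(\int_I\big(|u_t|^2-|\varphi(t)|^2u_0^2\big)\Big)^2,\tag{5}$$
$$\int u_s\,u_t\,u_{-s-t},\tag{6}$$
$$\iint u_{(1-\lambda)t}(x)\,u_{\lambda t}(x')\,u_{-t}(x_\lambda)\,dx\,dx',\qquad x_\lambda=(1-\lambda)x+\lambda x'.\tag{7}$$
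With $u^h$ in place of $u$, each is the $P^{\otimes4}$-mean of a fixed bounded function, so the two means agree. Moreover $u_t^h=k_h*u_t\to u_t$ in $L^1$, $L^2$ and $L^3$, with norms at most those of $p$. The three expressions are thus bounded by $\|p\|_2^4$, $\|p\|_3^3$ and $|\lambda|^{-d/2}\|p\|_2^2$. Since $\|p\|_2^4\le\|p\|_3^3$, dominated convergence proves the claim.

**Step 3: modulus and phase.** Under $\Pi'$ we have $u_t(x)=p(x)\varphi(t)e^{it(a+\beta\cdot x)}$, so (5) vanishes. Being a square, it also vanishes $\Pi$-almost surely. Using rational boxes, rational $t$ and continuity in $t$, we get $|u_t(x)|=|\varphi(t)|p(x)$ for all $t$, for almost every $(P,x)$. On $A=\{p>0\}$ the function
$$\psi_x(t)=\frac{u_t(x)}{p(x)\varphi(t)},\qquad |t|<t_0,$$
therefore has modulus one.

Under $\Pi'$, (6) equals $\varphi(s)\varphi(t)\varphi(-s-t)$ times its value at $s=t=0$. Hence, for $|s|,|t|,|s+t|<t_0$,
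$$\mathbf E_\Pi\int_Ap^3\big(1-\psi_x(s)\psi_x(t)\overline{\psi_x(s+t)}\big)=0.$$
The real part of the integrand is nonnegative, so $\psi_x(s+t)=\psi_x(s)\psi_x(t)$ almost everywhere. By continuity, $\psi_x(t)=e^{itf(x)}$ for a measurable $f=f_P$.

**Step 4: $f$ is affine.** Apply the same argument to (7), for all sufficiently small rational $t$, and use Fubini's theorem. For almost every $P$ we obtain
$$f(x_\lambda)=(1-\lambda)f(x)+\lambda f(x')\quad\text{for a.e. }(x,x',\lambda)\text{ with }x,x',x_\lambda\in A.\tag{8}$$
We use the following consequence of polar coordinates about $x$. For any $x$, any measurable set $A'$ and almost every $x'\in A'$, the set $\{\lambda:x_\lambda\in A'\}$ has positive measure.

Draw $v_0,\dots,v_d$ independently from $p$. Put $z_0=v_0$ and $z_k=(1-\lambda_k)z_{k-1}+\lambda_kv_k$, where $\lambda_k$ is standard normal conditioned on $z_k\in A$. Inductively, $(z_{k-1},v_k,\lambda_k)$ has a density. So (8) gives $f(z_d)=\ell(z_d)$ almost surely, where $\ell$ is the affine interpolant of $f$ at $v_0,\dots,v_d$.

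Given the $v_k$, the barycentric coordinates $\lambda_k\prod_{j>k}(1-\lambda_j)$ of $z_d$, for $1\le k\le d$, have a density, because this triangular map has almost everywhere nonzero Jacobian. Hence, for some affine $\ell$, the set $A'=\{x\in A:f(x)=\ell(x)\}$ has positive measure.

For almost every $x\in A$ we can now choose $x'$ and $\lambda\ne1$ that satisfy (8) and have $x',x_\lambda\in A'$. This gives $f(x)=\ell(x)$ and proves (2).

Finally, a characteristic function near zero determines all finite moments. With second moments, (2) shows that the conditional mean is affine and that $\sigma_S^2$ is the variance of $F$. With light tails, the conditional law of the residual is determined by its moments, so it equals $F$. ∎

### A.2 Proof of Theorem 2

Let $\ell_\pm(x)=\frac12e^{-|x\mp1/2|}$ and
$$p_z=\tfrac{1+z}2\,\ell_++\tfrac{1-z}2\,\ell_-.$$
Since $1/3<\ell_+/\ell_-<3$, this is a bounded probability density for $|z|\le2$. Its variance is $(9-z^2)/4$.

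For $z_1,\dots,z_D$, consider the environment with independent $X_j\sim p_{z_j}$ and $Y=\sum_jX_j+\varepsilon$, where $\varepsilon\sim\mathcal N(0,1)$.

Under $\Pi$, let the $z_j$ be i.i.d. with values $-2,0,2$ and probabilities $\frac18,\frac34,\frac18$. Then $\sigma_S^2=1+\sum_{j\notin S}(9-z_j^2)/4$ is non-constant for $S\ne[D]$, and the other stated properties of $\Pi$ are immediate.

Under $\Pi'$, let the $z_j$ be i.i.d. uniform on $\{-1,1\}$. Then $Y$ is $\frac12\sum_jz_j$ plus a variable whose law is the same in all environments. So $\Pi'$ satisfies Assumption 1 with no parents; the covariates can be generated from their conditional law given $Y$.

For $n\le3$, the joint density of an environment's observations is a polynomial of degree at most three in each $z_j$. The first three moments of $z_j$ are $0,1,0$ under both distributions. The data therefore have the same law under $\Pi$ and $\Pi'$, and validity under $\Pi'$ gives the claim. ∎

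### A.3 Proof of Theorem 3

(a) Condition on the environments. Then $\mathbf E\hat Q=Q_{\Pi'}$ for $\Pi'=E^{-1}\sum_e\delta_{P^e}$, which satisfies $H_{0,S^*}$. Thus $T_{S^*}\le\rho(\hat Q,\mathbf E\hat Q)$, and (3) applies.

(b) Let $\Delta_S=\inf\rho(Q_\Pi,Q_{\Pi'})$, the infimum being over $\Pi'$ satisfying $H_{0,S}$. We have $T_S\ge\Delta_S-\rho(\hat Q,Q_\Pi)$, so by (3)
$$\mathbf P(\phi_S=0)\le\alpha'\quad\text{whenever}\quad\tau_S(\alpha)+\tau_S(\alpha')<\Delta_S.\tag{9}$$
Convergence in $\rho$ implies weak convergence of the four-sample laws. By Theorem 1, $\Delta_S>0$ for every $S\not\supseteq S^*$. Take $\alpha'=2^{-D}e^{-cE}$ with $c$ small and apply a union bound. If all these sets are rejected and $S^*$ is accepted, then $\tilde S=S^*$. ∎

### A.4 Proof of Theorem 4: upper bound

We use two facts about a $j\times j$ Wishart matrix $W$ with identity scale and $\nu\ge j$ degrees of freedom (Muirhead, 1982, Chapter 3). Its density is proportional to $(\det W)^{(\nu-j-1)/2}e^{-\operatorname{tr}W/2}$. Each diagonal entry of $W^{-1}$ is distributed as $1/\chi^2_{\nu-j+1}$.

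**Lemma 1.** *There are absolute constants $K$ and $N_0$ with the following property. Let $\Pi$ be supported on Gaussian laws with covariance eigenvalues in $[1/\kappa,\kappa]$, and let $\mathbf V_\Pi[\sigma_S^2]\ge1/\kappa$. Then $\Delta_S\ge N^{-4Kr}$, where $N=N_0\kappa d'$.*

Since $r\le20+(D-n)_+$, the upper bound follows from Lemma 1 and (9) with $\alpha=0.1$ and $\alpha'=0.1\cdot2^{-D}$.

**Proof.** The plan is to integrate the characteristic function of $V$ over the frequency of $z$, which amounts to conditioning on $z=0$. Under a null model the result nearly factorizes, and under $\Pi$ it does not.

Put $R=N^3$, $M=N^K$ and $\theta=M^{-r}$. Write $a\lesssim b$ for $a\le N^{Cr}b$, with $C$ absolute and independent of $K$ and $N_0$. We choose $K$ large, and then $N_0$ large.

Suppose that $\rho(Q_\Pi,Q_{\Pi'})\le\theta^4$ for some $\Pi'$ satisfying $H_{0,S}$ with noise law $F$. Let $\Gamma(\xi,\eta,t)$ and $\Gamma'(\xi,\eta,t)$ be the characteristic functions of $V=(z,c,u)$ under $\Pi$ and $\Pi'$.

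**Step 1: the Gaussian model.** Given the environment, the contrasts are i.i.d. centred Gaussians. We have $x_j\sim\mathcal N(0,\Sigma)$ and $y_j=\beta\cdot x_j+\sigma g_j$, with independent standard normal $g_j$, $|\beta|\le\kappa$ and $\sigma^2=\sigma_S^2\le\kappa$. Hence
$$u=\beta\cdot Oz+\sigma\Big(g_0-\sum_{j\ge1}c_jg_j\Big).$$
The matrix $W=B^\top\Sigma^{-1}B$ is Wishart with $d'$ degrees of freedom, and it is independent of the column space of $B$. We have $|z|\le|x_0|$, $|c|^2\le\kappa|x_0|^2\operatorname{tr}W^{-1}$ and $\mathbf E(\chi^2_{r+1})^{-r/2}\le1$. Together with Gaussian moment bounds, this gives
$$\mathbf E|V|^r\lesssim1.\tag{10}$$

Given the environment and the contrasts $1,\dots,m$, the variable $(\xi,\eta,t)\cdot V$ has the form $(O\xi+v)\cdot x_0+ty_0$, with $v$ in the column space of $B$. Its variance is at least $|\xi|^2/\kappa$. So $|\Gamma|\le e^{-|\xi|^2/2\kappa}$, and for $N_0$ large
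$$\int_{|\xi|\ge R}|\Gamma(\xi,\eta,t)|\,d\xi\lesssim\theta^2.\tag{11}$$

Next condition on the environment and $B$. The density of $z$ at zero, multiplied by $(2\pi)^r$, is $(2\pi)^{r/2}\det(O^\top\Sigma O)^{-1/2}$. This weight lies in $[(2\pi/\kappa)^{r/2},(2\pi\kappa)^{r/2}]$ and depends on $B$ only through its column space. Given $z=0$, we have $c\sim\mathcal N(0,W^{-1})$.

Averaging this law over $W$ gives a vector $\bar c\sim\mathcal N(0,I_m)/\sqrt{\chi^2_{r+1}}$, with density proportional to $(1+|c|^2)^{-(d'+1)/2}$, whatever the environment. Fourier inversion now yields
$$J(\eta,t):=\int_{\mathbb R^r}\Gamma(\xi,\eta,t)\,d\xi=\omega\,\mathbf E\big[e^{i\eta\cdot\bar c}\,\Psi\big(t^2(1+|\bar c|^2)\big)\big],\qquad\Psi(x)=\mathbf E\,e^{-x\bar\sigma^2/2}.\tag{12}$$
Here $\omega$ is the mean weight, so $\omega\lesssim1$ and $1/\omega\lesssim1$. The law of $\bar\sigma^2$ is that of $\sigma^2$ reweighted by a density that is at least $\kappa^{-r}$. In particular,
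$$\mathbf V[\bar\sigma^2]\ge\kappa^{-r-1}.\tag{13}$$

**Step 2: transfer to the null model.** Suppose the distribution functions of real variables $Z,Z'$ differ by at most $\Delta\le1$. Integration by parts on $[-\Delta^{-1/2},\Delta^{-1/2}]$ and Markov's inequality give
$$|\mathbf Ee^{iZ}-\mathbf Ee^{iZ'}|\le(6+2\mathbf E|Z|)\sqrt\Delta.$$
Applied to projections of $V$, this gives $|\Gamma(\zeta)-\Gamma'(\zeta)|\lesssim\theta^2(1+|\zeta|)$.

Let $J'(\eta,t)=\int_{|\xi|\le2R}\Gamma'(\xi,\eta,t)\,d\xi$, and let $\mathcal S=\{R\le|\xi|\le3R\}$. By (11), for $|t|\le1$,
$$|J'(\eta,t)-J(\eta,t)|+\Big|\int_{\mathcal S}\Gamma'(\xi,\eta,t)\,d\xi\Big|\lesssim\theta^2(1+|\eta|).\tag{14}$$

**Step 3: steep slopes are rare.** In this step and the next, probabilities refer to $\Pi'$. Let $\mathcal A$ be generated by the environment and $B$, and let $\Omega\in\mathcal A$ be the event that $B$ has rank $m$. On $\Omega$,
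$$u=b\cdot z+\bar\varepsilon_0-c\cdot\bar\varepsilon,\qquad b=O^\top\beta,$$
where $\bar\varepsilon_0=(\varepsilon_1-\varepsilon_2)/\sqrt2$ and $\bar\varepsilon\in\mathbb R^m$ are the noise contrasts. They are independent of each other and of $(\mathcal A,z,c)$.

Given $\mathcal A$, the pair $(z,c)$ is a linear function of $\bar X_1-\bar X_2$, a difference of i.i.d. vectors. Its conditional characteristic function $G$ is therefore nonnegative, and so is $f(t)=\mathbf Ee^{it\bar\varepsilon_0}$. The conditional characteristic function $H$ of $V$ equals $1$ off $\Omega$. On $\Omega$ it is
$$H(\xi,\eta,t)=f(t)\,\mathbf E_{\bar\varepsilon}\,G(\xi+tb,\eta-t\bar\varepsilon)\ \ge0.\tag{15}$$

Balls, including $\{0\}$, enter the distance $\rho$. So (10) gives $\mathbf P(\Omega^c\cup\{|V|>M\})\lesssim\theta$.

The variable $\varepsilon_1$ is independent of $\Omega$ and of the remaining terms of $u$. Since $\Omega\cap\{|u|\le M\}$ fails with probability $\lesssim\theta$, some interval of length $3M$ carries all of $F$ except mass $\lesssim\theta$. Contrasts are unchanged by shifts, so
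$$\mathbf P\big(|(\bar\varepsilon_0,\bar\varepsilon)|>NM/4\big)\lesssim\theta.\tag{16}$$
Consequently the event $\mathcal E=\Omega\cap\{|z|\le M,\ |b\cdot z|\le NM^2\}$ fails with probability $\lesssim\theta$. By Markov's inequality, so does $\{\mathbf P(\mathcal E\mid\mathcal A)\ge0.9\}$.

Put $L=20RNM^2$, and suppose that $\mathbf P(\mathcal E\mid\mathcal A)\ge0.9$ and $|b|>L$. For $\xi$ within $1/(10M)$ of $2Rb/|b|$, we have $|\xi\cdot z|\le0.2$ on $\mathcal E$, and hence $H(\xi,0,0)\ge1/2$. This ball lies in $\mathcal S$ and has volume $\gtrsim\theta$. But $H\ge0$, and $\mathbf E\int_{\mathcal S}H(\xi,0,0)\,d\xi\lesssim\theta^2$ by (14). We conclude that
$$\mathbf P(\Omega^c\cup\{|b|>L\})\lesssim\theta.\tag{17}$$

**Step 4: factorization.** Let $|t|\le R/L$. On $\Omega\cap\{|b|\le L\}$, the balls $\{|\xi|\le2R\}$ and $\{|\xi+tb|\le2R\}$ differ only within $\mathcal S$. By (15),
$$\int_{|\xi+tb|\le2R}H(\xi,\eta,t)\,d\xi=f(t)\,\mathbf E_{\bar\varepsilon}\int_{|\xi|\le2R}H(\xi,\eta-t\bar\varepsilon,0)\,d\xi.$$
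Since $H\ge0$, replacing the ball on the left by $\{|\xi|\le2R\}$ costs at most $\int_{\mathcal S}H(\xi,\eta,t)\,d\xi$. Taking expectations and using (14) and (17),
$$\big|J'(\eta,t)-f(t)\,\mathbf E_{\bar\varepsilon}J'(\eta-t\bar\varepsilon,0)\big|\lesssim\theta(1+|\eta|).$$
By (14), (16) and $|J|+|J'|\lesssim1$, the same bound holds with $J$ in place of $J'$. Writing $\Phi(v)=\mathbf Ee^{-iv\cdot\bar\varepsilon}$ and using (12), we obtain
$$\Big|\mathbf E\,e^{i\eta\cdot\bar c}\big[\Psi\big(t^2(1+|\bar c|^2)\big)-f(t)\Phi(t\bar c)\big]\Big|\lesssim\theta(1+|\eta|).\tag{18}$$

For $s>0$ with $s^2\in[1-1/d',1]$, the density of $s\bar c$ relative to that of $\bar c$ is
$$q_s(c)=s^{r+1}\Big(\frac{1+|c|^2}{s^2+|c|^2}\Big)^{(d'+1)/2}.$$
This function is positive definite. Indeed,
$$\log\frac{1+|c|^2}{s^2+|c|^2}=\int_0^\infty e^{-v|c|^2}\,\frac{e^{-s^2v}-e^{-v}}{v}\,dv$$
is a positive mixture of Gaussians, and exponentiation preserves positive definiteness.

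By Bochner's theorem, $q_s(c)=q_s(0)\,\mathbf Ee^{i\eta\cdot c}$ for some random $\eta$. Here $q_s(0)=s^{-m}\le2$, and differentiating at zero gives $\mathbf E|\eta|^2=m(d'+1)(s^{-2}-1)\le2d'$.

Average (18) over this $\eta$. With $A(x,x')=\mathbf E\,\Psi(x+x'|\bar c|^2)$, $x=t^2$ and $x'=s^2t^2$, the result is
$$\big|A(x,x')-f(\sqrt x)\,\mathbf E\Phi(\sqrt{x'}\,\bar c)\big|\lesssim\theta\qquad\text{if }0<x\le(R/L)^2\text{ and }1-\tfrac1{d'}\le\tfrac{x'}x\le1.\tag{19}$$

**Step 5: contradiction.** Let $\tau=N^{-C_1r}M^{-4}$, with $C_1$ a large absolute constant, and let $\tau_\pm=\tau(1\pm1/(2d'))$. Then (19) applies to all four terms of
$$\mathcal D=A(\tau,\tau)A(\tau_+,\tau_-)-A(\tau,\tau_-)A(\tau_+,\tau).$$
This expression vanishes for a product function, so $|\mathcal D|\lesssim\theta$.

On the other hand, $A(x,x')=\mathbf E\exp(-\bar\sigma^2(x+x'|\bar c|^2)/2)$, with $\bar\sigma^2\le\kappa$ independent of $\bar c$ and $\mathbf E|\bar c|^6\lesssim1$. A second-order Taylor expansion gives
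$$\Big|\mathcal D+\frac{\tau^2}{16d'^2}\,\mathbf E|\bar c|^2\,\mathbf V[\bar\sigma^2]\Big|\lesssim\tau^3.$$
By (13) and $\mathbf E|\bar c|^2=m/(r-1)$, the quadratic term dominates when $C_1$ is large. Thus $|\mathcal D|\gtrsim M^{-8}$.

Hence $M^{r-8}\lesssim1$, that is, $K(r-8)\le Cr$. Since $r\ge16$, this is false for $K>2C$. ∎

### A.5 Proof of Theorem 4: lower bound

In this proof put
$$d=D-1,\qquad\lambda=\kappa^{-1/3},\qquad k=\max\{0,\lfloor(d-n-2)/3\rfloor\}.$$
The idea is to hide part of the noise in $k$ covariate directions of very small variance.

**Step 1: the models.** If $k\ge1$, let $\nu_0=2^{1-2k}\binom{2k}k$ and $\nu_j=2^{2-2k}\binom{2k}{k+j}$ for $1\le j\le k$. A finite difference of order $2k$ annihilates polynomials of lower degree, so
$$\sum_{j=0}^k(-1)^j\nu_j\,j^{2l}=0\qquad(0\le l<k),\tag{20}$$
with $0^0=1$. The even and the odd weights each sum to one, and $1/D\le\nu_0\le1$. If $k=0$, put $\nu_0=1$.

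Define two types, with $b^{(i)}\in\mathbb R^k$:
$$b^{(0)}_j=\sqrt{\nu_j}\,\mathbf 1\{j\text{ odd}\},\quad\sigma_0^2=1;\qquad b^{(1)}_j=\sqrt{\nu_j}\,\mathbf 1\{j\text{ even}\},\quad\sigma_1^2=1+\nu_0.$$
Let $s_i^{-2}=2-\sigma_i^{-2}$.

An environment is specified by $i,i'\in\{0,1\}$, a Haar orthogonal matrix $O$ and a uniform vector $\vartheta\in\{-1,0,1\}^d$. Here $O$, $\vartheta$ and $(i,i')$ are independent. With independent standard Gaussians $G\in\mathbb R^{d-k}$, $Z\in\mathbb R^k$, $\varepsilon$ and $\varepsilon'$, set
$$X_{[d]}=O\big(G,\sqrt\lambda Z_1,2\sqrt\lambda Z_2,\dots,k\sqrt\lambda Z_k\big),\qquad Y_0=b^{(i)}\cdot Z+\sigma_i\varepsilon,$$
$$Y=Y_0+\vartheta\cdot X_{[d]},\qquad X_D=Y_0+s_{i'}\varepsilon'.$$
Let $i'\sim\mathrm{Bernoulli}(\lambda)$. Under $\Pi$ take $i=i'$, and under $\Pi'$ take $i=0$.

The distribution $\Pi'$ satisfies $H_{0,[d]}$. So under $\Pi'$ a valid procedure reports covariate $D$ with probability at most $0.1$.

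We check that $(\Pi,[D])\in\mathcal G(D,\kappa)$ when the constant $C$ in the theorem is large.

- Given all covariates, $Y$ is Gaussian with linear mean and variance $(\sigma_i^{-2}+s_i^{-2})^{-1}=1/2$. So $H_{0,[D]}$ holds.
- The map from the standard Gaussians to $(G,Z,Y_0,X_D)$ and its inverse have absolutely bounded norms. It is followed by a scaling with factors in $[\sqrt\lambda,1]$, a rotation, and a shear of norm at most $1+\sqrt d$. The covariance eigenvalues therefore lie in $[\lambda/(C'D),C'D]\subseteq[1/\kappa,\kappa]$, with $C'$ absolute.
- For $S=[d]$ we have $\mathbf V[\sigma_S^2]=\lambda(1-\lambda)\nu_0^2\ge1/\kappa$.
- If $S$ omits some $j\le d$, then $\sigma_S^2$ is quadratic in $\vartheta_j$. Its leading coefficient is the residual variance of $X_j$ given $X_S$, which is at least $\lambda/(C'D)$. Conditioning on the other parameters gives $\mathbf V[\sigma_S^2]\ge\frac29(\lambda/(C'D))^2\ge1/\kappa$.

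A successful procedure thus forces the data laws under $\Pi$ and $\Pi'$ to be at total variation distance at least $0.7$.

The two models differ only when $i'=1$. In that case $(X_D,Y)$ arises from $(X_{[d]},Y_0)$ by the same randomization in both. Hence
$$0.7\le E\,\lambda\,\mathrm{TV},\tag{21}$$
where $\mathrm{TV}$ is the distance between the $n$-sample laws of $(X_{[d]},Y_0)$ for the two types, averaged over $O$. We show that $\mathrm{TV}\le e\,(\lambda D^6)^k$. This is trivial for $k=0$, so let $k\ge1$.

**Step 2: matching moments.** Let $\mathsf X$ be the $n\times d$ design matrix and $\mathsf y\in\mathbb R^n$ the vector of values of $Y_0$. By rotation invariance, $(\mathsf X\mathsf X^\top,\mathsf y)$ is sufficient for the type. We have
$$\mathsf X\mathsf X^\top=W+H,\qquad H=\lambda\sum_{j=1}^kj^2\,\mathsf z_j\mathsf z_j^\top,$$
where $\mathsf z_j\in\mathbb R^n$ holds the values of $Z_j$. The matrix $W$ is $n\times n$ Wishart with $d-k$ degrees of freedom, independent of $(H,\mathsf y)$.

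For a type with parameters $(b,\sigma)$ and a symmetric matrix $T$ near zero,
$$\mathbf E\,e^{i\operatorname{tr}(TH)+iv\cdot\mathsf y}=e^{-\sigma^2|v|^2/2}\prod_{j=1}^k\frac{\exp\big(-\frac12b_j^2\,v^\top(I-2i\lambda j^2T)^{-1}v\big)}{\det(I-2i\lambda j^2T)^{1/2}}.$$
The Taylor coefficients in $T$ of order less than $k$ depend on the type only through $\sigma^2+|b|^2$ and the sums $\sum_jb_j^2j^{2l}$ with $1\le l<k$. These agree by (20). So both types give the same law of $\mathsf y$, and the same conditional moments of $H$ given $\mathsf y$ up to order $k-1$.

**Step 3: smoothing by $W$.** The density $w$ of $W$ has exponent $a=(d-k-n-1)/2>k$. Extended by zero outside the positive definite cone, it is $k$ times continuously differentiable.

Given $\mathsf y$, the density of $W+H$ is $\mathbf E[w(\cdot-H)\mid\mathsf y]$. Expand it in $H$ to order $k-1$. By Step 2 only the remainders differ, so
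$$\mathrm{TV}\le\mathbf E\,\|\partial_H^kw\|_1/k!.$$

For complex $s$ with $|s|\le[\operatorname{tr}H\,(1+a\operatorname{tr}W^{-1})]^{-1}$, the function
$$\frac{w(W+sH)}{w(W)}=\det(I+sW^{-1}H)^a\,e^{-s\operatorname{tr}H/2}$$
is analytic and has modulus at most $e$. Cauchy's estimate and Minkowski's inequality give
$$\|\partial_H^kw\|_1/k!\le e\,(\operatorname{tr}H)^k\,\mathbf E(1+a\operatorname{tr}W^{-1})^k\le e\,(\operatorname{tr}H)^k(1+an)^k.$$
Here we used $\mathbf E(\chi^2_{d-k-n+1})^{-k}\le1$, which holds since $d-k-n+1\ge2k+3$. Finally, $1+an\le D^2$ and
$$\mathbf E(\operatorname{tr}H)^k\le(\lambda k^2)^k\,\mathbf E(\chi^2_{nk})^k\le(\lambda k^3(n+2))^k\le(\lambda D^4)^k.$$
This proves the bound on $\mathrm{TV}$.

When $\kappa^{1/6}\ge4D^6$, inequality (21) now gives $E\ge\kappa^{(k+1)/6}$. The result follows because $k+1\ge(1+(D-n)_+)/6$. ∎

### A.6 Proof of Proposition 1

Write $\bar a,\bar b,\bar s$ for the means of $a_{12},b_{12},s_{12}$ in an environment $P$. Put $\bar k=\mathbf E_P[K_\delta(x)e^{-\delta^2y^2/2}]$, so that $\bar s=(2+\gamma)\bar a-2\bar k$. A summand in (4) has mean $(\bar b-\lambda\bar a)^2-\bar s^2$ and absolute value at most $2(2+\gamma)^2h^{-2d}$.

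**Level.** Let $S=S^*$, let $\varphi$ be the characteristic function of $F^*$, and take $\lambda=|\varphi(t)|^2$. By Hoeffding's inequality it suffices to show $|\bar b-\lambda\bar a|\le\bar s$ in each environment. Note that
$$\bar b=\lambda\,\mathbf E_P[K_h(x)\cos(t\beta\cdot x)].$$
For positive definite $\Sigma$ define
$$\mathcal K(\Sigma)=\mathbf E_P\frac{e^{-x^\top\Sigma^{-1}x/2}}{\sqrt{\det\Sigma}}=(2\pi)^{-d/2}\int\big|\mathbf E_Pe^{i\xi\cdot X_S}\big|^2e^{-\xi^\top\Sigma\xi/2}\,d\xi.$$
This is decreasing in $\Sigma$, and $\bar a=\mathcal K(h^2I)$.

*Case $|\beta|\le\delta^{-3}$.* Since $|x|^2K_h(x)\le2^{1+d/2}h^2K_{\sqrt2h}(x)$, we get $|\bar b-\lambda\bar a|\le2^{d/2}t^2\delta^2\bar a\le\gamma\bar a$. Also $\bar k\le\mathcal K(\delta^2I)\le\bar a$, so $\bar s\ge\gamma\bar a$.

*Case $|\beta|>\delta^{-3}$.* For every real $v$,
$$\mathbf E_P[K_\delta(x)\cos vy]=|\varphi(v)|^2\,\mathbf E_P[K_\delta(x)\cos(v\beta\cdot x)].$$
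The last mean is nonnegative, being the mean of a positive definite function of a difference of i.i.d. vectors. Bound $|\varphi|$ by one and average over $v\sim\mathcal N(0,\delta^2)$. This gives
$$\bar k\le\mathbf E_P\big[K_\delta(x)e^{-\delta^2(\beta\cdot x)^2/2}\big].$$
The right side only grows if $\beta$ is shortened to length $\delta^{-3}$. It then equals $(1+\delta^{-2})^{-1/2}\mathcal K(\Sigma)$, where $\Sigma^{-1}=\delta^{-2}I+\delta^2\beta\beta^\top\preceq h^{-2}I$. Hence $\bar k\le\delta\bar a$, and $\bar s\ge2\bar a\ge|\bar b-\lambda\bar a|$.

**Power.** With $k_h$ and $u_t$ as in Appendix A.1,
$$\mathbf E_P[K_h(x)\cos vy]=(2\pi)^{d/2}\langle k_h*u_v,u_v\rangle.$$
Moreover $u_v\to p$ in $L^2$ as $v\to0$. So, as $\delta\to0$, both $\bar a$ and $\bar k$ tend to $(2\pi)^{d/2}\|p\|_2^2$, while $\bar b\to(2\pi)^{d/2}\|u_t\|_2^2$. All three are dominated by $(2\pi)^{d/2}\|p\|_2^2$, which is square integrable under $\Pi$.

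The sampling error, uniformly in $\lambda$, and the threshold are both $O_{\mathbf P}(\delta^{-8d}E^{-1/2})=o_{\mathbf P}(1)$. The left side of (4) therefore converges in probability to
$$(2\pi)^d\min_{0\le\lambda\le1}\mathbf E_\Pi\big(\|u_t\|_2^2-\lambda\|p\|_2^2\big)^2.$$
This is positive when $\|u_t\|_2^2/\|p\|_2^2$ is non-constant. ∎
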